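\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathscr Y}
\newcommand{\Ec}{\mathscr E}
\newcommand{\C}{\mathscr C}
\newcommand{\te}{\mathbf e}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{\sc Existence of approximate core allocations and cost share equilibria with combinable public projects and many commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies existence in Mas-Colell's (1980) model of public projects, with finitely many agents and a Banach lattice of private commodities. Preferences are continuous, convex and monotone in private goods, affordable projects can be combined at subadditive cost, and the utility possibility set is compact. No convexity is imposed on projects, and exact cost share equilibria need not exist. We show that the Aubin core is nonempty once a blocking coalition forfeits a fraction $\ep$ of its endowment and pays $\alpha$ times the cost of its project. It suffices to take $\alpha=O(\ep^{-2}\log(2\kappa/\ep))$, where $\kappa$ is the sum of the agents' largest market shares. As $\ep\to0$, the least $\alpha$ that serves all economies has order $\log(1/\ep)$ with one private good, and order $1/\ep$ with any fixed larger number. In an infinite-dimensional space it is at least of order $\ep^{-2}\log K$ for economies with $\kappa\le K$, when $K$ is large, and it is infinite if $\kappa$ is unrestricted. If the norm is order continuous or the total endowment is interior, markups of the same orders yield approximate cost share equilibria with continuous prices.
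\end{abstract}

\section{Introduction}

This paper asks whether a society that chooses among non-convex public projects can share their cost so that no group prefers to leave. In general it cannot. We therefore ask how far the veto power of coalitions must be reduced before it can, and we find that the answer is governed by the private commodities.

In the model of Mas-Colell (1980), public projects form an abstract set. With one private good, he identified the core of Foley (1970) with the equilibria in which agents pay nonnegative personalized charges. Diamantaras and Gilles (1996) allowed several private goods, whose prices may depend on the project. The resulting cost share equilibria have been characterized by cores, by Aubin cores and by the veto of the grand coalition; see Graziano and Romaniello (2012), Basile et al.\ (2016) and Graziano et al.\ (2023). Our starting point is Bhowmik (2025), who studies such characterizations in possibly nonseparable Banach lattices, with cost shares that vary across projects.

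A characterization leaves open whether the set it describes is empty. Classical existence results use convexity (Foley, 1970), or one private and one public good (Champsaur, 1975; Moulin, 1987). The abstract model was designed to dispense with both. We shall see that cost share equilibria can fail to exist with two agents, two private goods and a single indivisible project that harms nobody.

We weaken the veto in two ways. A blocking coalition loses a fraction $\ep$ of its endowment, in the spirit of Shapley and Shubik (1966). It also pays $\alpha$ times the cost of its project. The markup $\alpha$ can be read as a bound on the size of coalitions: an allocation that survives this veto cannot be blocked, in any replica economy, by a coalition that loses the fraction $\ep$, pays the true cost, and contains at most a fraction $1/\alpha$ of each type. We assume convexity in private goods and a compact utility possibility set. Of the projects we require that finitely many can be undertaken together, when this is affordable, at no more than the sum of their costs and with no loss to anyone. Some condition of this kind is indispensable (Remark \ref{rem:assumptions}).

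Our first main contribution is an existence theorem for every Banach lattice. Let $\kappa$ be the sum, over agents, of the largest share of any commodity that the agent owns. Theorem \ref{thm:main} shows that the weakened Aubin core contains a Pareto optimal allocation whenever
\[
\alpha\ge 72\,\ep^{-2}\ln(132\kappa/\ep).
\]
The numbers of agents and commodities enter only through $\kappa$, and the number of projects does not enter at all. If the norm is order continuous or the total endowment is interior, the same bound with $\ep/2$ in place of $\ep$ yields continuous prices and nonnegative cost shares at which no agent can do better in a correspondingly reduced budget set (Theorem \ref{thm:prices}). No properness condition is needed.

Our second main contribution is to show how large the markup must be. For small $\ep$, the least markup that serves all economies of a class has the following order (Theorem \ref{thm:summary}).
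\begin{center}
\begin{tabular}{ll}
\hline
Private commodities & Least markup\\
\hline
one & $\log(1/\ep)$\\
a fixed number $\ell\ge2$ & $1/\ep$\\
infinitely many, $\kappa\le K$, $K$ large & between $\ep^{-2}\log K$ and $\ep^{-2}\log(K/\ep)$\\
infinitely many, $\kappa$ unrestricted & no finite markup suffices\\
\hline
\end{tabular}
\end{center}
The bounds in the third line agree up to a constant when $K\ge1/\ep$. For fixed $K$ a factor $\log(1/\ep)$ remains between them. Thus the passage to infinitely many commodities changes the existence problem. A uniform guarantee survives in thick markets, in the physical sense of Ostroy and Zame (1994), and is lost when ownership can be arbitrarily concentrated.

The closest earlier results come from committee selection, where there is one resource and it has no consumption value. Jiang et al.\ (2020) proved that a constant-factor approximate core exists for arbitrary monotone preferences; see Song and Nguyen (2026) for improvements. We borrow from Jiang et al.\ the method of sampling from a fractional solution and recursing on the agents left unserved. Song et al.\ (2025) compare an outsider with a voter's $t$-th best committee member and show that the loss in committee size vanishes, in relative terms, as $t\to\infty$. That is the nearest precursor of our combinatorial Theorem \ref{thm:sparse}. These results control a single budget, whereas trade in many goods obliges us to control the use of nearly every agent's endowment. Fain et al.\ (2018) allow several packing constraints, with additive utilities and an approximation in utility. Nguyen and Vohra (2018) and Cs\'aji (2025) round the fractional solutions of Scarf (1967), with errors that depend on the size of the coalitions. Our bound does not. The lower bounds adapt set systems known from covering problems and sparse approximation (Vazirani, 2001; Alth\"ofer, 1994; Klein and Young, 2015).

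Section \ref{sec:model} sets out the model. Section \ref{sec:system} proves a rounding theorem for an abstract system of coalitions. Section \ref{sec:existence} derives the existence theorems from it and gives the lower bounds. Section \ref{sec:appendix} supplies two probabilistic proofs.

\section{Description of Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents and let $\B$ be a Banach lattice, with positive cone $\B_+$ and norm dual $\B^*$. Standard facts on Banach lattices can be found in Aliprantis and Burkinshaw (2006). Agent $i$ owns $e_i\in\B_+\setminus\{0\}$, and $\te:=\sum_ie_i$. Public projects form a nonempty set $\Y$. The {\bf cost function} $c:\Y\to\B_+$ satisfies $c(z)\le\te$ for all $z$. Agent $i$ has a utility function $u_i:\B_+\times\Y\to\R_+$. An allocation $(x,y)\in\B_+^n\times\Y$ is {\bf feasible} if $\sum_ix_i+c(y)=\te$.

\begin{definition}\label{def:economy}
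These data form an {\bf economy} $\Ec$ if the following conditions hold.
\begin{itemize}
\item[(A1)] {\bf Preferences.} Each $u_i(\cdot,z)$ is continuous, quasi-concave and nondecreasing, and $u_i(\xi+t\te,z)>u_i(\xi,z)$ for all $\xi\in\B_+$ and $t>0$.
\item[(A2)] {\bf Combinability.} Let $Z\subseteq\Y$ be finite, possibly empty, with $\sum_{z\in Z}c(z)\le\beta\te$ for some $\beta<1$. Then there is $y\in\Y$ such that $c(y)\le\sum_{z\in Z}c(z)$ and $u_i(\xi,y)\ge u_i(\xi,z)$ for all $i\in N$, $\xi\in\B_+$ and $z\in Z$.
\item[(A3)] {\bf Closedness.} The set
\[
U:=\{v\in\R_+^n:\text{some feasible }(x,y)\text{ has }u_i(x_i,y)\ge v_i\text{ for all }i\}
\]
is compact.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:assumptions}
Condition (A2) covers collections of facilities, networks, bodies of knowledge and vectors of desirable public goods, whenever costs are subadditive. It permits indivisibilities, fixed costs, and arbitrary complementarities among projects and private goods. It cannot simply be dropped. Take two agents with one unit each of a single good, and two free projects $1,2$. Let $u_i(\xi,z)=A\xi$ if $z=i$ and $u_i(\xi,z)=\xi$ otherwise. If $A(1-\ep)>2$, the agent whose project is not chosen gains by leaving, whatever the markup.

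Condition (A3) is the closedness condition of Mas-Colell (1986). It holds, for instance, if $\Y$ is finite and the norm is order continuous, for then order intervals are weakly compact and utilities are weakly upper semicontinuous.
\end{remark}

Following Aubin (1979), an agent may join a coalition at any rate between zero and one.

\begin{definition}\label{def:core}
Let $0\le\ep<1$ and $\alpha\ge1$. An {\bf $(\ep,\alpha)$-proposal} $f$ consists of participation rates $\gamma^f\in[0,1]^n\setminus\{0\}$, a project $z^f$ and bundles $\xi_i^f\in\B_+$ such that
\begin{equation}\label{eq:proposal}
\sum_{i\in N}\gamma_i^f\xi_i^f+\alpha\,c(z^f)\le(1-\ep)\sum_{i\in N}\gamma_i^fe_i.
\end{equation}
Its {\bf members} are the agents with $\gamma_i^f>0$. We write $a_i^f:=u_i(\xi_i^f,z^f)$. The proposal {\bf blocks} $(x,y)$ if $a_i^f>u_i(x_i,y)$ for all members $i$. The {\bf $(\ep,\alpha)$-core} $\C_{\ep,\alpha}(\Ec)$ is the set of feasible allocations that no $(\ep,\alpha)$-proposal blocks.
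\end{definition}

This set grows with $\ep$ and with $\alpha$. Feasibility is exact and is measured at true costs.

A {\bf cost distribution function} is a map $\rho:N\times\Y\to[0,1]$ with $\sum_i\rho(i,z)=1$ for each $z$.

\begin{definition}\label{def:equilibrium}
A feasible allocation $(x,y)$ is an {\bf $(\ep,\alpha)$-cost share equilibrium} if there are prices $\pi:\Y\to\B_+^*$ and a cost distribution function $\rho$ such that, for all $i$ and all $(\zeta,z)\in\B_+\times\Y$,
\begin{equation}\label{eq:equilibrium}
u_i(\zeta,z)>u_i(x_i,y)\ \Longrightarrow\ \pi(z)\cdot\zeta+\alpha\rho(i,z)\,\pi(z)\cdot c(z)>(1-\ep)\,\pi(z)\cdot e_i.
\end{equation}
\end{definition}

\begin{remark}\label{rem:equilibrium}
Taking $\zeta=x_i+t\te$ and $z=y$, and letting $t\downarrow0$, gives
\[
\pi(y)\cdot(e_i-x_i)\le\ep\,\pi(y)\cdot e_i+\alpha\rho(i,y)\,\pi(y)\cdot c(y).
\]
For $(\ep,\alpha)=(0,1)$, feasibility turns these inequalities into equalities, so we recover the cost share equilibria of Bhowmik (2025). For other parameters they bound each agent's net payment from above, but they do not exclude net transfers to some agents.

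Every $(\ep,\alpha)$-cost share equilibrium lies in $\C_{\ep,\alpha}(\Ec)$. Indeed, if $f$ blocked it, then multiplying (\ref{eq:equilibrium}) by $\gamma_i^f$ and summing would contradict (\ref{eq:proposal}), since $\sum_i\gamma_i^f\rho(i,z^f)\le1$.
\end{remark}

\begin{remark}
Consider the $r$-fold replica of $\Ec$, in which project $z$ costs $rc(z)$. Suppose that a coalition with $l_i\le r/\alpha$ agents of each type $i$ blocks the replica of $(x,y)$, after losing a fraction $\ep$ of its endowment and paying the whole cost $rc(z)$. Average its bundles within types and put $\gamma_i=\alpha l_i/r$. By quasi-concavity, the result is an $(\ep,\alpha)$-proposal that blocks $(x,y)$. This justifies the reading of $\alpha$ given in the introduction.
\end{remark}

\begin{definition}
The {\bf largest market share} of agent $i$ is $s_i:=\min\{s\ge0:e_i\le s\te\}$. The {\bf concentration} of $\Ec$ is $\kappa:=\sum_is_i$.
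\end{definition}

We have $s_i>0$ and $1\le\kappa\le n$. If $\B=\R^\ell$, then $\kappa\le\ell$. If nobody owns more than $K$ times the average endowment $\te/n$, then $\kappa\le K$.

\section{An Associated System of Coalitions}\label{sec:system}

In this section we retain only the participation rates and the utilities of finitely many proposals. A {\bf system} consists of a finite set $N$ with weights $w_i>0$, a finite set $F$, and vectors $\gamma^f\in[0,1]^N\setminus\{0\}$ and $a^f\in\R^N$ for $f\in F$. For $A\subseteq N$, put
\[
w(A):=\sum_{i\in A}w_i,\qquad w^f(A):=\sum_{i\in A}w_i\gamma_i^f.
\]
A {\bf plan} is a vector $\lambda\in\R_+^F$. It is {\bf integral} if its entries are integers. Define
\[
L_i(\lambda):=\sum_{g\in F}\lambda_g\gamma_i^g,\qquad
L_i^f(\lambda):=\sum_{g\in F:\ a_i^g\ge a_i^f}\lambda_g\gamma_i^g.
\]
Thus $L_i$ is the total load on agent $i$, and $L_i^f$ is the part of it that he values at least as highly as $f$. A plan is {\bf $m$-dominating} if every $f\in F$ has a member $i$ with $L_i^f(\lambda)\ge m$. We seek an integral $m$-dominating plan in which hardly any load is much larger than $m$.

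\subsection{Fractional Plans}

Scarf's lemma yields fractional plans in which each coalition is dominated through one member (Scarf, 1967; Aharoni and Fleiner, 2003). One member may be lost in rounding. The next lemma secures a fixed proportion of the members, in return for a small overload.

\begin{lemma}\label{lem:fractional}
Let $M>0$ and $\Lambda>1$. There is a plan $\lambda$ such that, with $H^f:=\{i:\gamma_i^f>0,\ L_i^f(\lambda)\ge M\}$,
\begin{itemize}
\item[\rm(i)] $\Lambda\,w^f(H^f)\ge w^f(N)$ for all $f\in F$;
\item[\rm(ii)] $\sum_iw_i(L_i(\lambda)-M)^+\le Mw(N)/(\Lambda-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1]$. Let $\varphi(t):=\min\{1,(t-M)^+/\eta\}$ and
\[
h_f(\lambda):=\sum_iw_i\gamma_i^f\left[\Lambda\varphi(L_i^f(\lambda))-1\right].
\]
Choose $T$ so that $T\gamma_i^f\ge M+1$ whenever $\gamma_i^f>0$. By Brouwer's theorem, the map with coordinates $\min\{T,(\lambda_f-h_f(\lambda))^+\}$ has a fixed point $\lambda\in[0,T]^F$. If $\lambda_f=T$, then $h_f(\lambda)=(\Lambda-1)w^f(N)>0$, which is impossible at a fixed point. Hence
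\[
h_f(\lambda)\ge0\quad\text{and}\quad\lambda_fh_f(\lambda)=0\qquad\text{for all }f\in F.
\]
The inequality gives (i), because $\varphi\le1$ and $\varphi$ vanishes below $M$.

Fix $i$ and consider those $f$ with $L_i^f(\lambda)<M+\eta$. Their total contribution to $L_i(\lambda)$ is less than $M+\eta$: if there are any, apply this inequality to one with the least $a_i^f$. Therefore
\[
\sum_f\lambda_f\gamma_i^f\varphi(L_i^f(\lambda))\ge(L_i(\lambda)-M-\eta)^+.
\]
Put $V:=\sum_iw_i(L_i(\lambda)-M-\eta)^+$. From $\sum_f\lambda_fh_f(\lambda)=0$ we obtain
\[
\Lambda V\le\sum_iw_iL_i(\lambda)\le V+(M+\eta)w(N).
\]
Now let $\eta\downarrow0$ along a sequence for which the fixed points converge and the sets $H^f$ are constant. The limit satisfies (ii). It also satisfies (i), since the sets $H^f$ can only grow in the limit.
\end{proof}

Given such a plan $\lambda$, let $N_0:=\bigcup_fH^f$. For $i\in N_0$ define
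\begin{equation}\label{eq:threshold}
v_i:=\max\{a_i^f:i\in H^f\},\qquad F_i:=\{g:a_i^g\ge v_i\},\qquad\mu_i:=\sum_{g\in F_i}\lambda_g\gamma_i^g.
\end{equation}
Then $\mu_i\ge M$. For $R\subseteq N$, let $F(R):=\{f:H^f\subseteq R\}$. Each $H^f$ is nonempty by (i). So restricting the data to $R$ and $F(R)$ gives a system, which we call the {\bf residual system} of $R$. It has two properties.
\begin{itemize}
\item[(R1)] Every $f\notin F(R)$ has a member $i\in N_0\setminus R$ with $a_i^f\le v_i$.
\item[(R2)] Every plan $k'$ supported on $F(R)$ satisfies $\sum_{i\in N}w_iL_i(k')\le\Lambda\sum_{i\in R}w_iL_i(k')$.
\end{itemize}
For (R1), take $i\in H^f\setminus R$. For (R2), note that $w^f(N)\le\Lambda w^f(R)$ when $f\in F(R)$.

\subsection{Integral Plans}

We use the following standard estimates, which are proved in the Appendix.

\begin{lemma}\label{lem:poisson}
Let $X=\sum_gb_gk_g$ be a finite sum, where $b_g\in[0,1]$ and the $k_g$ are independent Poisson variables. Let $\mu=\E X$.
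\begin{itemize}
\item[\rm(a)] If $0<m<M\le\mu$, then $\Prob(X<m)\le\exp(-(M-m)^2/(2M))$.
\item[\rm(b)] If $0<\tau\le1$ and $m>0$, then
\[
\E(X-(1+2\tau)m)^+\le(\mu-(1+\tau)m)^++\frac2\tau\exp(-\tau^2m/8).
\]
\item[\rm(c)] If $T>0$, then $\Prob(X\ge T)\le(3\mu/T)^T$.
\end{itemize}
\end{lemma}

Let $0<m<M$ and let $\lambda$ be as in Lemma \ref{lem:fractional}. Draw independent Poisson variables $k_f$ with means $\lambda_f$, and put
\[
R:=\Big\{i\in N_0:\sum_{g\in F_i}k_g\gamma_i^g<m\Big\}.
\]
By Lemma \ref{lem:poisson}(a),
\begin{equation}\label{eq:residual}
\E\,w(R)\le w(N)\exp\left(-\frac{(M-m)^2}{2M}\right).
\end{equation}
By (R1), if $k'$ is $m$-dominating for the residual system of $R$, then $k+k'$ is $m$-dominating for the whole system. We use this construction twice. The first use follows the recursion of Jiang et al.\ (2020) and loses a constant factor.

\begin{lemma}\label{lem:constant}
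For each $m\ge1$, every system has an integral $m$-dominating plan $k$ with $\sum_iw_iL_i(k)\le20m\,w(N)$.
\end{lemma}

\begin{proof}
We use induction on $|N|$. If $N$ is empty, so is $F$. Otherwise, carry out the construction with $M=5m$ and $\Lambda=2$. Lemma \ref{lem:fractional}(ii) gives $\sum_iw_iL_i(\lambda)\le10m\,w(N)$. Since $\exp(-8/5)<1/4$, (\ref{eq:residual}) gives $\E\,w(R)\le w(N)/4$. Hence some realization satisfies
\[
\sum_iw_iL_i(k)+40m\,w(R)\le20m\,w(N).
\]
In particular, $R\ne N$. By induction and (R2), the residual system has an integral $m$-dominating plan $k'$ with $\sum_{i\in N}w_iL_i(k')\le40m\,w(R)$. The plan $k+k'$ is as required.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $0<\tau\le1$ and $m\ge1/\tau$. Every system has an integral $m$-dominating plan $k$ such that
\[
\sum_iw_i\big(L_i(k)-(1+2\tau)m\big)^+\le44\,m\exp(-\tau^2m/8)\,w(N).
\]
\end{theorem}

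\begin{proof}
Put $\omega:=\exp(-\tau^2m/8)$. Carry out the construction with $M=(1+\tau)m\le2m$ and $\Lambda=1+1/\omega\le2/\omega$. By Lemma \ref{lem:poisson}(b) and Lemma \ref{lem:fractional}(ii),
\[
\E\sum_iw_i\big(L_i(k)-(1+2\tau)m\big)^+\le\Big(M\omega+\frac{2\omega}\tau\Big)w(N)\le4m\omega\,w(N).
\]
By (\ref{eq:residual}), $\E\,w(R)\le\omega^2w(N)$. For each realization, Lemma \ref{lem:constant} and (R2) give an integral $m$-dominating plan $k'$ of the residual system with
\[
\sum_{i\in N}w_iL_i(k')\le20\Lambda m\,w(R).
\]
The right-hand side has expectation at most $40m\omega\,w(N)$. Hence, for some realization, $k+k'$ satisfies the asserted bound.
\end{proof}

\section{Existence in Finite Economies}\label{sec:existence}

We now return to an economy $\Ec$. A finite set $F$ of $(\ep,\alpha)$-proposals is regarded as a system with weights $w_i=s_i$, so that $w(N)=\kappa$.

\subsection{Nonemptiness of the Core}

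For a finite set $Z\subseteq\Y$ and $a\in\R$, let
\[
G_i(Z,a):=\operatorname{co}\{\xi\in\B_+:u_i(\xi,z)\ge a\text{ for some }z\in Z\}.
\]
A {\bf package} is a pair $(x,Z)$ with $x\in\B_+^n$ and $Z\subseteq\Y$ finite. Its {\bf cost} is $\sum_ix_i+\sum_{z\in Z}c(z)$. It {\bf answers} a proposal $f$ if $x_i\in G_i(Z,a_i^f)$ for some member $i$ of $f$. By monotonicity, the sum $(x+x',Z\cup Z')$ of two packages answers every proposal that either of them answers. Its cost is at most the sum of their costs.

\begin{lemma}\label{lem:compact}
Suppose that for each finite set $F$ of $(\ep,\alpha)$-proposals there are $\beta<1$ and a package of cost at most $\beta\te$ that answers every $f\in F$. Then $\C_{\ep,\alpha}(\Ec)$ contains a Pareto optimal allocation.
\end{lemma}

\begin{proof}
Given such a package $(x,Z)$, choose $y$ by (A2). By quasi-concavity, $u_i(\cdot,y)\ge a$ on $G_i(Z,a)$. Giving the unused resources to agent $1$, we obtain a feasible allocation that no $f\in F$ blocks. Hence the closed sets
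\[
U_f:=\{v\in U:v_i\ge a_i^f\text{ for some member }i\text{ of }f\}
\]
have the finite intersection property. By (A3), their intersection over all proposals is nonempty and compact. Let $v$ maximize $\sum_iv_i$ on it. Any element of $U$ that is at least $v$ lies in the intersection, and so equals $v$. A feasible allocation with utilities at least $v$ is therefore unblocked and Pareto optimal.
\end{proof}

\begin{lemma}\label{lem:package}
Let $1\le m\le\alpha$, and let $k$ be an integral $m$-dominating plan for a finite set $F$ of $(\ep,\alpha)$-proposals. Then some package of cost at most $\frac{1-\ep}m\sum_iL_i(k)e_i$ answers every $f\in F$.
\end{lemma}

\begin{proof}
Let $Z:=\{z^g:k_g\ge1\}$. For each $i$, consider the $f\in F$ with $\gamma_i^f>0$ and $L_i^f(k)\ge m$. If there are none, put $x_i=0$. Otherwise let $\bar a_i$ be the largest $a_i^f$ among them. Let $x_i$ be the average of the bundles $\xi_i^g$ with $a_i^g\ge\bar a_i$, taken with weights $k_g\gamma_i^g$. Then $x_i\in G_i(Z,\bar a_i)$. Since $k$ is $m$-dominating, $(x,Z)$ answers every $f\in F$.

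The weights in each average sum to at least $m$. Since $k$ is integral and $m\le\alpha$, (\ref{eq:proposal}) gives
\[
\sum_ix_i+\sum_{z\in Z}c(z)\le\frac1m\sum_gk_g\Big[\sum_i\gamma_i^g\xi_i^g+\alpha c(z^g)\Big]\le\frac{1-\ep}m\sum_iL_i(k)e_i.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Ec$ be an economy satisfying {\rm(A1)--(A3)} in any Banach lattice, and let $0<\ep<1$. If
\[
\alpha\ge72\,\ep^{-2}\ln(132\kappa/\ep),
\]
then $\C_{\ep,\alpha}(\Ec)$ contains a Pareto optimal allocation.
\end{theorem}

\begin{proof}
Let $F$ be a finite set of proposals. Apply Theorem \ref{thm:sparse} with $\tau=\ep/3$ and $m=\alpha\ge1/\tau$. The hypothesis says that $44\kappa\exp(-\tau^2m/8)\le\tau$. Since $e_i\le s_i\te$, the resulting plan satisfies
\[
\sum_iL_i(k)e_i\le(1+2\tau)m\,\te+\sum_i\big(L_i(k)-(1+2\tau)m\big)^+s_i\,\te\le(1+\ep)m\,\te.
\]
By Lemma \ref{lem:package}, a package of cost at most $(1-\ep^2)\te$ answers all of $F$. Lemma \ref{lem:compact} completes the proof.
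\end{proof}

With finitely many commodities, Carath\'eodory's theorem can take the place of concentration for private consumption. This improves the dependence on $\ep$.

\begin{theorem}\label{thm:finite}
Let $\Ec$ be an economy satisfying {\rm(A1)--(A3)} with $\B=\R^\ell$, and let $0<\ep<1$. Then $\C_{\ep,\alpha}(\Ec)$ contains a Pareto optimal allocation in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\ell=1$ and $\alpha\ge2\ln(19/\ep)$;
\item[\rm(b)] $\ell\ge2$ and $\alpha\ge24(\ell+1)\ln(30\ell)/\ep$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\alpha$ equals the stated bound. A coordinate that vanishes in $\te$ vanishes in all the aggregates below and can be ignored. Choose units so that the other coordinates of $\te$ equal one.

Let $F$ be a finite set of proposals. Take $\lambda$ from Lemma \ref{lem:fractional} with $M=1$ and $\Lambda=1+8\kappa/\ep\le9\ell/\ep$, and use the notation (\ref{eq:threshold}). Put
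\[
P:=\sum_g\lambda_g\sum_i\gamma_i^g\xi_i^g,\qquad Q:=\alpha\sum_g\lambda_gc(z^g).
\]
Lemma \ref{lem:fractional}(ii) gives $\sum_iL_i(\lambda)e_i\le(1+\ep/8)\te$. By (\ref{eq:proposal}),
\begin{equation}\label{eq:PQ}
P+Q\le(1-7\ep/8)\te.
\end{equation}
Moreover, Lemma \ref{lem:constant} with $m=1$, (R2) and Lemma \ref{lem:package} show that, for each $R\subseteq N$,
\begin{equation}\label{eq:repair}
\text{some package of cost at most }20\Lambda w(R)\te\text{ answers every }f\in F(R).
\end{equation}

\medskip\noindent
{\bf Step I: A random package.} Fix $h>0$ and draw independent Poisson variables $k_g$ with means $h\lambda_g$. Put $Z:=\{z^g:k_g\ge1\}$ and $W:=\sum_gk_gc(z^g)$. Then $\sum_{z\in Z}c(z)\le W$ and $\E W=(h/\alpha)Q$.

For $i\in N_0$ and $g\in F_i$, retain each of the $k_g$ copies of $g$ independently with probability $\gamma_i^g$. Let $k_{ig}$ be the number retained. For fixed $i$, these are independent Poisson variables with means $h\lambda_g\gamma_i^g$. Let $R$ be the set of $i\in N_0$ for which they all vanish. Since $\mu_i\ge1$, we have $\E\,w(R)\le\kappa\exp(-h)$. Define
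\[
X_i:=\frac{\sum_{g\in F_i}k_{ig}\xi_i^g}{\sum_{g\in F_i}k_{ig}}\in G_i(Z,v_i)\qquad\text{for }i\in N_0\setminus R,
\]
and $X_i:=0$ otherwise. Given their sum, the $k_{ig}$ are multinomial with probabilities $\lambda_g\gamma_i^g/\mu_i$. Hence $\E X_i\le\sum_g\lambda_g\gamma_i^g\xi_i^g$, and $\bar X:=\sum_iX_i$ satisfies $\E\bar X\le P$. By (R1), the package $(X,Z)$ answers every $f\notin F(R)$.

\medskip\noindent
{\bf Step II: One commodity.} Here $\kappa=1$. Take $h=\alpha$ and add to $(X,Z)$ the package in (\ref{eq:repair}). The sum answers all of $F$. Its expected cost is at most
\[
P+Q+\frac{180}\ep\exp(-\alpha)\le1-\frac{7\ep}8+\frac\ep2<1.
\]
Some realization therefore costs less than one, and Lemma \ref{lem:compact} gives (a).

\medskip\noindent
{\bf Step III: Several commodities.} Put $D:=\ln(30\ell)>2$ and $h:=3\ln(30\ell/\ep)$. Let $\mathscr G$ be the event that
\[
w(R)\le\frac\ep{160\Lambda(\ell+1)}\qquad\text{and}\qquad W\le\frac{Q+(\ep/8)\te}{\ell+1}.
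\]
By Markov's inequality, the first condition fails with probability at most
\[
\ell\Big(\frac\ep{30\ell}\Big)^3\cdot\frac{160\cdot9\ell\cdot2\ell}{\ep^2}<\frac\ep8.
\]
For each coordinate $j$, the variable $\alpha W^j$ has the form required in Lemma \ref{lem:poisson}, because $\alpha c(z^g)\le\te$. Its mean is $\mu=hQ^j$. For $T:=\alpha(Q^j+\ep/8)/(\ell+1)$ we have $T\ge3D$ and
\[
\frac{3\mu}T\le\frac{3h(\ell+1)}\alpha=\frac{3\ep}8\Big(1+\frac{\ln(1/\ep)}D\Big)\le\frac{\sqrt\ep}2.
\]
By Lemma \ref{lem:poisson}(c), the second condition fails in coordinate $j$ with probability at most $(\sqrt\ep/2)^{3D}\le\ep/(30\ell)$. Thus $\Prob(\mathscr G)\ge1-\ep/4$. Since $\bar X\ge0$, (\ref{eq:PQ}) gives
\[
\E[\bar X\mid\mathscr G]\le\frac P{1-\ep/4}\le P+\frac\ep4\te.
\]

The mean of a bounded random vector in $\R^\ell$ lies in the convex hull of its range. By Carath\'eodory's theorem, $\E[\bar X\mid\mathscr G]$ is a convex combination of the values of $\bar X$ at $\ell+1$ realizations in $\mathscr G$. Let $x$ be the same combination of the corresponding vectors $X$. Let $Z^*$ and $R^*$ be the unions of the corresponding sets $Z$ and $R$. For $i\in N_0\setminus R^*$, convexity gives $x_i\in G_i(Z^*,v_i)$. So $(x,Z^*)$ answers every $f\notin F(R^*)$.

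Add the package that (\ref{eq:repair}) provides for $R^*$. The sum answers all of $F$ and costs at most
\[
\Big(P+\frac\ep4\te\Big)+\Big(Q+\frac\ep8\te\Big)+\frac\ep8\te\le\Big(1-\frac{3\ep}8\Big)\te.
\]
Lemma \ref{lem:compact} gives (b).
\end{proof}

\subsection{Decentralization}

The next theorem covers $\ell_p$ and $L_p$ for $1\le p<\infty$, as well as spaces of measures. It also covers $\ell_\infty$ and $L_\infty$ when the total endowment is interior.

\begin{theorem}\label{thm:prices}
Let $\Ec$ be an economy satisfying {\rm(A1)--(A3)}, and let $0<\ep<1$. Suppose that $\te$ is an interior point of $\B_+$, or that the norm of $\B$ is order continuous. If the hypotheses of Theorem \ref{thm:main} or of Theorem \ref{thm:finite} hold with $\ep/2$ in place of $\ep$, then $\Ec$ has a Pareto optimal $(\ep,\alpha)$-cost share equilibrium.
\end{theorem}

\begin{proof}
Put $\delta:=\ep/2$. Let $\Ec'$ be the economy with endowments $e_i':=(1-\delta)e_i+(\delta/n)\te$. It has the same feasible allocations as $\Ec$, and its concentration is at most $(1-\delta)\kappa+\delta\le\kappa$. Hence there is a Pareto optimal $(x,y)\in\C_{\delta,\alpha}(\Ec')$. With $\theta:=(1-\delta)\delta/(2n)$, we have
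\[
b_i:=(1-\delta)e_i'\ge(1-\ep)e_i+2\theta\te.
\]
Fix $z\in\Y$. Let $P_i:=\{\xi\in\B_+:u_i(\xi,z)>u_i(x_i,y)\}$ and $I:=\{i:P_i\ne\emptyset\}$. Each $P_i$ is convex, and hence so is
\[
\Gamma:=\Big\{\alpha c(z)+\sum_{i\in I}\gamma_i(\xi_i-b_i):\gamma\in[0,1]^I,\ \xi_i\in P_i\Big\}+\B_+.
\]

\medskip\noindent
{\bf Claim.} \emph{The vector $-\theta\te$ is not in the closure of $\Gamma$.} Suppose otherwise. Then there are $\gamma^t\in[0,1]^I$, $\xi_i^t\in P_i$ and $r^t\to0$ in norm such that
\[
\sum_{i\in I}\gamma_i^t\xi_i^t+\alpha c(z)+\theta\te\le\sum_{i\in I}\gamma_i^tb_i+r^t,\qquad t=1,2,\dots
\]
If $\te$ is interior, then $r^t\le\theta\te/2$ for large $t$. This forces $\gamma^t\ne0$ and gives a blocking proposal in $\Ec'$, a contradiction.

Suppose that the norm is order continuous. Pass to a subsequence with $\gamma^t\to\gamma$, and let $J$ be the support of $\gamma$. Put $b:=\sum_{i\in J}\gamma_ib_i-\alpha c(z)-\theta\te$. Then
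\[
0\le\sum_{i\in J}\gamma_i^t\xi_i^t\le b+\tilde r^t,\qquad\text{where }\|\tilde r^t\|\to0.
\]
Thus $b\ge0$, which implies $J\ne\emptyset$. For $i\in J$, the vector $\gamma_i^t\xi_i^t$ is within $\|\tilde r^t\|$ of $(\gamma_i^t\xi_i^t)\wedge b$, which belongs to the weakly compact interval $[0,b]$. Along a further subsequence, each $\xi_i^t$ with $i\in J$ therefore converges weakly to some $\xi_i$. Closed convex sets are weakly closed, so
\[
\xi_i\ge0,\qquad\sum_{i\in J}\gamma_i\xi_i\le b,\qquad u_i(\xi_i,z)\ge u_i(x_i,y).
\]
The rates $\gamma$, the project $z$ and the bundles $\xi_i+(\theta/n)\te$ form a blocking proposal in $\Ec'$. This contradiction proves the claim.

\medskip
By the separation theorem, there is $p\in\B^*$ with $\inf p\cdot\Gamma>-\theta\,p\cdot\te$. Since $\Gamma+\B_+=\Gamma$, we have $p\ge0$. Also $p\cdot\te>0$: otherwise $p\cdot c(z)=0$, and the point $\alpha c(z)\in\Gamma$ would violate the inequality.

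Put $g_i:=(p\cdot b_i-\inf p\cdot P_i)^+$ for $i\in I$, and $g_i:=0$ otherwise. Then $\inf p\cdot\Gamma=\alpha\,p\cdot c(z)-\sum_ig_i$. Hence
\[
\sum_i(g_i-\theta\,p\cdot\te)^+\le\Big(\sum_ig_i-\theta\,p\cdot\te\Big)^+\le\alpha\,p\cdot c(z).
\]
So there are shares $\rho(i,z)\ge0$, summing to one, with $\alpha\rho(i,z)\,p\cdot c(z)\ge g_i-\theta\,p\cdot\te$ for all $i$. For $\zeta\in P_i$,
\[
p\cdot\zeta+\alpha\rho(i,z)\,p\cdot c(z)\ge p\cdot b_i-\theta\,p\cdot\te>(1-\ep)\,p\cdot e_i.
\]
Setting $\pi(z):=p$, we obtain (\ref{eq:equilibrium}).
\end{proof}

\subsection{Economies with an Empty Core}

We now show that the markups above cannot be much reduced. By Remark \ref{rem:equilibrium}, the economies below also have no $(\ep,\alpha)$-cost share equilibrium.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $\alpha\ge1$. In each case below there is an economy satisfying {\rm(A1)--(A3)} with $\C_{\ep,\alpha}(\Ec)=\emptyset$. It has finitely many commodities and projects, and its utilities are concave and strongly monotone in private goods.
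\begin{itemize}
\item[\rm(a)] If $0<\ep<1$ and $4\alpha<\lfloor\log_2(1/\ep)\rfloor-1$, one private good suffices.
\item[\rm(b)] If $0\le\ep<1/(24\alpha)$, two agents, two private goods and two projects suffice.
\item[\rm(c)] If $0<\ep\le1/8$, $K\ge K_0$ and $\alpha\le c_0\ep^{-2}\ln K$, one can have $\kappa\le K$. If in addition $K\ge\ep^{-5}$ is an integer, $K$ agents and $K+1$ private goods suffice.
\item[\rm(d)] For every $\ep\in[0,1)$ and every $\alpha$, one can have $\kappa\le\exp(C_\ep\alpha)$, where $C_\ep$ depends only on $\ep$.
\end{itemize}
\end{theorem}

In (b)--(d) all agents have the same utility $u$, with each $u(\cdot,z)$ concave and positively homogeneous. We use two facts about such economies. First, the utilities $v_i$ of a feasible allocation $(x,y)$ satisfy
\begin{equation}\label{eq:total}
\sum_iv_i\le u(\te-c(y),y).
\end{equation}
Second, suppose that the allocation is in $\C_{\ep,\alpha}(\Ec)$, that $\gamma\in[0,1]^n\setminus\{0\}$, and that $\zeta:=(1-\ep)\sum_i\gamma_ie_i-\alpha c(z)\ge0$. Then
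\begin{equation}\label{eq:claim}
\sum_i\gamma_iv_i\ge u(\zeta,z).
\end{equation}
Otherwise, choose $v_i'>v_i$ with $\sum_i\gamma_iv_i'=u(\zeta,z)$. The bundles $v_i'\zeta/u(\zeta,z)$ would then block.

Parts (c) and (d) rest on economies in which a public project is a collection of recipes.

\begin{lemma}\label{lem:recipes}
Let $S_1,\dots,S_J\subseteq N$, let $d,q$ be positive integers, and let $\phi,\psi,\delta>0$. Suppose that:
\begin{itemize}
\item[\rm(i)] each agent lies in at most $\phi J$ of the sets, and $|S_j|\ge\delta n$ for all $j$;
\item[\rm(ii)] for every probability vector $t\in\R^J$ with at most $d$ nonzero entries, at least $q$ agents satisfy $\sum_{j:\,i\in S_j}t_j\ge\psi$.
\end{itemize}
If $\phi/\psi<1-\ep$ and $\alpha\le(1-\ep)\delta(d+1)$, then there is an economy as in Theorem \ref{thm:lower} with $n$ agents, $1+\binom nq$ private goods and $\kappa=n/q$.
\end{lemma}

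\begin{proof}
There is one input good, of which each agent owns $1/n$. For each $A\subseteq N$ with $|A|=q$ there is a further good, of which each member of $A$ owns $1/q$ and the others own nothing. Thus $s_i=1/q$.

A project is a set $y\subseteq\{1,\dots,J\}$ with $|y|\le d$. It costs $|y|/(d+1)$ units of the input. Let $r_j$ be the vector $\sum_{i\in S_j}e_i$ with its input coordinate replaced by zero. For small $\eta>0$, all agents have the utility
\[
u(\xi,y):=\max\Big\{\sum_{j\in y}T_j:\ T_j\ge0,\ \sum_{j\in y}T_jr_j\le\xi\Big\}+\eta\|\xi\|_1.
\]
This function is piecewise linear, concave, homogeneous and strongly monotone in $\xi$, and it increases with $y$. Projects whose total input cost is below one have a union of size at most $d$. Hence (A1)--(A3) hold.

Suppose that $\sum_{j\in y}T_jr_j\le\te$ and $T:=\sum_{j\in y}T_j>0$. Apply (ii) to $t_j=T_j/T$, and let $A$ consist of $q$ of the agents it provides. The constraint for good $A$ gives
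\[
1\ge\sum_{j\in y}T_j\frac{|S_j\cap A|}q\ge T\psi.
\]
By (\ref{eq:total}), every feasible allocation has $\sum_iv_i\le1/\psi+\eta\|\te\|_1$. Averaging over $j$ and using (i), we find a set $S_j$ with
\[
\sum_{i\in S_j}v_i\le\phi\,(1/\psi+\eta\|\te\|_1)<1-\ep,
\]
provided $\eta$ was chosen small enough. On the other hand, the bound on $\alpha$ gives $(1-\ep)\sum_{i\in S_j}e_i-\alpha c(\{j\})\ge(1-\ep)r_j$. With project $\{j\}$, this bundle yields utility at least $1-\ep$. So (\ref{eq:claim}) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) We use the standard set system for the integrality gap of set cover (Vazirani, 2001). Put $r:=\lfloor\log_2(1/\ep)\rfloor-1>4\alpha$, so that $\ep2^{r-1}\le1/4$ and $\ep<1/4$. Index both agents and facilities by the $n=2^r-1$ nonzero vectors of $\mathbb F_2^r$. Facility $a$ serves $S_a:=\{i:a\cdot i=1\}$. Each $S_a$ has $2^{r-1}$ members, and each agent lies in $2^{r-1}$ of these sets.

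Every agent owns one unit. A project $y$ is a set of facilities and costs $|y|/(4\alpha)$. Let $u_i(\xi,y)=2n\xi$ if $y$ serves $i$, and $u_i(\xi,y)=\xi$ otherwise. Conditions (A1)--(A3) are immediate.

Suppose that $(x,y)$ is in the core. An unserved agent has utility at most $n$, whereas alone he can obtain $2n(1-\ep-1/4)>n$. Hence everybody is served. So $y$ spans $\mathbb F_2^r$, and $\sum_ix_i\le n-r/(4\alpha)<n-1$. By averaging, some facility $a$ satisfies
\[
\sum_{i\in S_a}x_i<\frac{2^{r-1}}n(n-1)<2^{r-1}-\frac12\le(1-\ep)2^{r-1}-\frac14.
\]
Thus $S_a$ blocks with the project $\{a\}$, a contradiction.

\medskip
(b) Put $h:=1/(2\alpha)$, $e_1:=(1+h,0)$ and $e_2:=(0,1)$. Let $\Y=\{0,1\}$, with $c(0)=0$ and $c(1)=(h,0)$. Both agents have the utility
\[
u(\xi,0)=\min\{\xi^1,\xi^2\}+\eta\|\xi\|_1,\qquad
u(\xi,1)=\min\Big\{\xi^1,\frac{\xi^1+\xi^2}2\Big\}+\eta\|\xi\|_1.
\]
Since $u(\cdot,1)\ge u(\cdot,0)$, (A1)--(A3) hold. By (\ref{eq:total}), every feasible allocation has $v_1+v_2\le1+3\eta$.

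Suppose that it is in the core. Applying (\ref{eq:claim}) to $\gamma=(1,0)$ and $z=1$ gives $v_1\ge1/8$. Applying it to $\gamma=(1/(1+h),1)$ and $z=0$ gives $v_1/(1+h)+v_2\ge1-\ep$. Therefore
\[
v_1+v_2\ge1-\ep+\frac h{8(1+h)}\ge1-\ep+\frac1{24\alpha}>1.
\]
This is a contradiction when $\eta$ is small.

\medskip
(c) The required set system is constructed in the Appendix.

\medskip
(d) Let $p$ be the least prime with $p(1-\ep)\ge1$, and put $d:=\lceil\alpha p(p+1)\rceil$. Let $N$ be the set of points of the projective space of dimension $d$ over $\mathbb F_p$, and let the $S_j$ be its hyperplanes. Condition (i) of Lemma \ref{lem:recipes} holds with
\[
\phi=\delta=\frac{p^d-1}{p^{d+1}-1}\in\Big[\frac1{p+1},\frac1p\Big).
\]
Any $d$ hyperplanes have a common point, so (ii) holds with $q=\psi=1$. We have $\phi<1-\ep$ and $(1-\ep)\delta(d+1)\ge\alpha$. The lemma applies, with $\kappa=n\le p^{d+1}$.
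\end{proof}

\begin{remark}\label{rem:embedding}
An example in $\R^\ell$ can be placed in any Banach lattice $\B$ of dimension at least $\ell$. Choose $\ell$ pairwise disjoint nonzero positive vectors of $\B$. They define a lattice embedding $\iota:\R^\ell\to\B$. The coordinate functionals on its range extend to positive continuous functionals on $\B$, and these give a positive map $\Pi:\B\to\R^\ell$ with $\Pi\iota=\mathrm{id}$. Use the endowments $\iota e_i$, the costs $\iota c(z)$ and the utilities $u_i(\Pi\xi,z)$. Conditions (A1)--(A3) and the value of $\kappa$ are preserved. Feasible allocations project under $\Pi$ and blocking proposals lift under $\iota$, so the core remains empty.
\end{remark}

We can now collect our results. For $K\in[1,\infty]$, let $\alpha^*(\ep,\B,K)$ be the infimum of those $\alpha\ge1$ for which $\C_{\ep,\alpha}(\Ec)\ne\emptyset$ in every economy that satisfies (A1)--(A3), has commodity space $\B$ and has $\kappa\le K$.

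\begin{theorem}\label{thm:summary}
There are absolute constants $c_1,C_1,K_0>0$ such that, for $0<\ep\le1/8$:
\begin{itemize}
\item[\rm(i)] $c_1\ln(1/\ep)\le\alpha^*(\ep,\R,\infty)\le C_1\ln(1/\ep)$;
\item[\rm(ii)] $c_1/\ep\le\alpha^*(\ep,\R^\ell,\infty)\le C_1(\ell\ln\ell)/\ep$ for each $\ell\ge2$;
\item[\rm(iii)] $c_1\ep^{-2}\ln K\le\alpha^*(\ep,\B,K)\le C_1\ep^{-2}\ln(K/\ep)$ if $\B$ is infinite-dimensional and $K_0\le K<\infty$.
\end{itemize}
Moreover, if $\B$ is infinite-dimensional, then for each fixed $\ep\in(0,1)$ the markup $\alpha^*(\ep,\B,K)$ has exact order $\ln K$ as $K\to\infty$, and $\alpha^*(\ep,\B,\infty)=\infty$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:main} and \ref{thm:finite}. The lower bounds follow from Theorem \ref{thm:lower}, Remark \ref{rem:embedding} and the inequality $\alpha^*\ge1$.
\end{proof}

We do not know whether $\ln(K/\ep)$ in (iii) can be replaced by $\ln K$, nor the best dependence on $\ell$ in (ii).

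\section{Appendix}\label{sec:appendix}

{\bf Proof of Lemma \ref{lem:poisson}:} For real $t$ and $b\in[0,1]$, convexity gives $\exp(tb)-1\le b(\exp(t)-1)$. Hence
\[
\E\exp(tX)\le\exp\big(\mu(\exp(t)-1)\big).
\]

(a) For $t>0$, Markov's inequality gives
\[
\Prob(X<m)\le\exp\big(tm+M(\exp(-t)-1)\big)\le\exp\big(-t(M-m)+Mt^2/2\big).
\]
Take $t=(M-m)/M$.

(b) Put $M=(1+\tau)m\le2m$ and $t=\tau/4$. Suppose first that $\mu\le M$. Since $x^+\le\exp(tx-1)/t$ and $\exp(t)-1-t\le t^2$,
\[
\E(X-M-\tau m)^+\le\frac{\exp(-1)}t\exp(Mt^2-t\tau m)\le\frac2\tau\exp(-\tau^2m/8).
\]
If $\mu>M$, split each $k_g$ into two independent Poisson variables, the first carrying the fraction $M/\mu$ of its mean. Then $X=X'+X''$, where $X'$ has mean $M$ and $X''\ge0$ has mean $\mu-M$. Apply the previous case to $X'$.

(c) The assertion is trivial if $\mu=0$ or $T\le\mu$. Otherwise, Markov's inequality with $t=\ln(T/\mu)$ gives the bound $(\mu/T)^T\exp(T-\mu)\le(3\mu/T)^T$.\hfill$\square$

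\bigskip\noindent
{\bf Proof of Theorem \ref{thm:lower}(c):} We use a random set system, as in Klein and Young (2015), and the block argument of Montgomery-Smith (1990). Take $K_0\ge11^4$ and put
\[
b:=\Big\lfloor\frac1{64\ep^2}\Big\rfloor\ge1,\qquad
r:=\Big\lfloor\frac{\ln K}{2\ln11}\Big\rfloor-1\ge1,\qquad
d:=rb,\qquad J:=d+4d^2.
\]

\medskip\noindent
{\bf Step I: One agent.} Let $\sigma$ be a vector of independent uniform signs. For any real vector $t$, the variable $X=\sigma\cdot t$ is symmetric, with $\E X^2=\|t\|_2^2$ and $\E X^4\le3\|t\|_2^4$. The Paley--Zygmund inequality, applied to $X^2$, gives
\begin{equation}\label{eq:PZ}
\Prob(\sigma\cdot t\ge\|t\|_2/2)\ge\frac3{32}>\frac1{11}.
\end{equation}
Let $\nu$ be the uniform distribution on $\{\sigma\in\{-1,1\}^J:\sum_j\sigma_j\le0\}$. Let $t\in\R^J$ be a probability vector supported within a set of $d$ coordinates, and divide that set into $r$ blocks $B$ of size $b$. By (\ref{eq:PZ}) and independence, uniform signs satisfy both of the following with probability at least $11^{-r-1}\ge K^{-1/2}$:
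\begin{itemize}
\item[--] on each block, $\sum_{j\in B}\sigma_jt_j\ge\|t_B\|_2/2\ge\|t_B\|_1/(2\sqrt b)$;
\item[--] the remaining $4d^2$ signs sum to at most $-d$.
\end{itemize}
In that event $\sum_j\sigma_j\le0$ and $\sigma\cdot t\ge1/(2\sqrt b)\ge4\ep$. Consequently,
\[
\nu(\sigma\cdot t\ge4\ep)\ge K^{-1/2}.
\]
A nonempty sum of uniform signs is negative with probability at least $1/4$. Hence we also have $\nu(\sigma_j=1)\ge1/8$ for each $j$.

\medskip\noindent
{\bf Step II: Many agents.} Draw $\sigma^1,\dots,\sigma^n$ independently from $\nu$, and let $S_j:=\{i:\sigma_j^i=1\}$. Each agent lies in at most $J/2$ of these sets.

Put $H:=d\lceil1/\ep\rceil$. Let $\mathscr N$ be the set of probability vectors in $\R^J$ that have at most $d$ nonzero entries, all multiples of $1/H$. Then $|\mathscr N|\le(J(H+1))^d$. By rounding, every probability vector with at most $d$ nonzero entries is within $\ep$ of $\mathscr N$ in the $\ell_1$ norm.

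A binomial variable with mean at least $\mu$ falls below $\mu/2$ with probability at most $\exp(-\mu/8)$. So, outside an event of probability at most
\begin{equation}\label{eq:union}
J\exp(-n/64)+(J(H+1))^d\exp\big(-n/(8\sqrt K)\big),
\end{equation}
every $S_j$ has at least $n/16$ members, and for every $t\in\mathscr N$ at least $n/(2\sqrt K)\ge n/K$ agents satisfy $\sigma^i\cdot t\ge4\ep$.

The quantity (\ref{eq:union}) is less than one for all large $n$. If $K\ge\ep^{-5}$, then $d\le K^{2/5}\ln K$ and $\ln(J(H+1))=O(\ln K)$. In that case (\ref{eq:union}) is already less than one for $n=K$, provided the absolute constant $K_0$ is large enough. Fix a realization with the stated properties.

\medskip\noindent
{\bf Step III: The economy.} Put $q:=\lceil n/K\rceil$. For any probability vector $t$ with at most $d$ nonzero entries, at least $q$ agents satisfy $\sigma^i\cdot t\ge3\ep$. For these agents,
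\[
\sum_{j:\,i\in S_j}t_j=\frac{1+\sigma^i\cdot t}2\ge\frac{1+3\ep}2.
\]
Thus conditions (i) and (ii) of Lemma \ref{lem:recipes} hold with $\phi=1/2$, $\psi=(1+3\ep)/2$ and $\delta=1/16$. We have $\phi/\psi=1/(1+3\ep)<1-\ep$ and $(1-\ep)\delta(d+1)\ge d/19$. Finally, $d/19\ge c_0\ep^{-2}\ln K$ for an absolute constant $c_0>0$. The lemma gives an economy with $\kappa=n/q\le K$ and an empty $(\ep,\alpha)$-core. When $n=K$, we have $q=1$ and there are $K+1$ goods.\hfill$\square$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aharoni, R. and Fleiner, T. (2003). On a lemma of Scarf. \emph{Journal of Combinatorial Theory B} 87, 72--80.
\item Aliprantis, C.D. and Burkinshaw, O. (2006). \emph{Positive Operators}. Springer.
\item Alth\"ofer, I. (1994). On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications} 199, 339--355.
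\item Aubin, J.-P. (1979). \emph{Mathematical Methods of Game and Economic Theory}. North-Holland.
\item Basile, A., Graziano, M.G. and Pesce, M. (2016). Oligopoly and cost sharing in economies with public goods. \emph{International Economic Review} 57.
\item Bhowmik, A. (2025). Characterizations of equilibrium allocations in an economy with public goods and infinitely many commodities. arXiv preprint.
\item Champsaur, P. (1975). How to share the cost of a public good? \emph{International Journal of Game Theory} 4, 113--129.
\item Cs\'aji, G. (2025). Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.
\item Diamantaras, D. and Gilles, R.P. (1996). The pure theory of public goods: efficiency, decentralization, and the core. \emph{International Economic Review} 37, 851--860.
\item Fain, B., Munagala, K. and Shah, N. (2018). Fair allocation of indivisible public goods. \emph{ACM Conference on Economics and Computation}.
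\item Foley, D.K. (1970). Lindahl's solution and the core of an economy with public goods. \emph{Econometrica} 38, 66--72.
\item Graziano, M.G., Pesce, M. and Romaniello, M. (2023). Two characterizations of cost share equilibria. CSEF Working Paper 628.
\item Graziano, M.G. and Romaniello, M. (2012). Linear cost share equilibria and the veto power of the grand coalition. \emph{Social Choice and Welfare} 38, 269--303.
\item Jiang, Z., Munagala, K. and Wang, K. (2020). Approximately stable committee selection. \emph{ACM Symposium on Theory of Computing}.
\item Klein, P. and Young, N.E. (2015). On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing} 44, 1154--1172.
\item Mas-Colell, A. (1980). Efficiency and decentralization in the pure theory of public goods. \emph{Quarterly Journal of Economics} 94, 625--641.
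\item Mas-Colell, A. (1986). The price equilibrium existence problem in topological vector lattices. \emph{Econometrica} 54, 1039--1053.
\item Montgomery-Smith, S.J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society} 109, 517--522.
\item Moulin, H. (1987). Egalitarian-equivalent cost sharing of a public good. \emph{Econometrica} 55, 963--976.
\item Nguyen, T. and Vohra, R. (2018). Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 3154--3169.
\item Ostroy, J.M. and Zame, W.R. (1994). Nonatomic economies and the boundaries of perfect competition. \emph{Econometrica} 62, 593--633.
\item Scarf, H.E. (1967). The core of an $N$ person game. \emph{Econometrica} 35, 50--69.
\item Shapley, L.S. and Shubik, M. (1966). Quasi-cores in a monetary economy with nonconvex preferences. \emph{Econometrica} 34, 805--827.
\item Song, H. and Nguyen, T. (2026). Ordinal Lindahl equilibrium for voting. arXiv:2603.04312.
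\item Song, H., Nguyen, T. and Lin, Y.-S. (2025). A few good choices. arXiv:2506.22133.
\item Vazirani, V.V. (2001). \emph{Approximation Algorithms}. Springer.
\end{list}}

\end{document}
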